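\documentclass[11pt]{article}
\usepackage[margin=1.03in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\dist}{\operatorname{dist}}

\title{\textbf{Located Banach--Mazur Representation:}\\
\textbf{Chebyshev Radii and a Superreflexive Obstruction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

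\begin{document}
\maketitle

\begin{abstract}
Every real computable Banach space $X$ embeds computably, linearly and isometrically into
$C([0,1])$. We ask whether the range can be made \emph{located}, so that the distance from
a polygonal code to the range is computable. Such an embedding exists exactly when the
Chebyshev radii of finite subsets of $X$ are computable. Moreover, $X\oplus c_0$ is always
isomorphic to a located subspace.

The space $X$ itself need not be. We construct a superreflexive computable Banach space with
a Schauder basis that is not isomorphic, by any map and with any distortion, to a located
subspace of $C([0,1])$. The obstruction is local: this space and a located subspace are
never crudely finitely representable in each other. In particular, no space isomorphic to
it has a computable presentation with a computable basis.
\end{abstract}

\section{Introduction}\label{sec:intro}

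A universal code language can be asked to do two things. It should approximate every point
of a represented space, and it should allow a checker to tell how far an arbitrary code is
from that space. Ball\'us Santacana settles the first task for real computable Banach
spaces~\cite[Thm.~3.2, Cor.~3.4]{Ballus}. Each such space $X$ has a computable linear
isometric embedding $J_X$ into $C([0,1])$, so its points are limits of rational polygons. As
that paper notes, the polygons may lie outside the range, and the inverse is computed under
a promise of membership. This paper concerns the second task.

A true claim $\dist(f,J_X[X])<q$ always has finite evidence, namely a nearby embedded
vector. The difficulty is the opposite claim. Strict lower bounds can all be verified
precisely when the range is located. Equivalently, the polygons must form a computable
presentation of the quotient $C([0,1])/J_X[X]$. There is much freedom in choosing an
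embedding, and in the metric category that freedom suffices: Normann embeds every computable
metric space in the Urysohn space with located image~\cite[Lemma~3.9]{Normann}. Does every
computable Banach space have a located linear copy in $C([0,1])$?

For computable isometries the answer depends on a single intrinsic quantity, the least radius
of a ball containing a given finite set. The isomorphic question is harder. Equivalent norms
change these radii, and a renorming can use one part of a space to repair another. One
additional copy of $c_0$ repairs every computable space. A counterexample must prevent all
such repairs, and it must do so without access to the isomorphism, which need not be
computable.

The counterexample rests on the following consequence of computable radii. Given a
finite-dimensional subspace $F$, one can compute a larger one, $F'$, such that every vector
becomes almost orthogonal to $F$ after a correction from $F'$. We let a candidate space commit
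to such an $F'$, and only then reveal another piece of a finite twisted sum. After $n$ rounds,
the commitments make a certain random sum have norm $o(\sqrt{n\log n})$, while the twisting
makes its norm at least of order $\sqrt{n\log n}$.

\paragraph{Contributions.}
All spaces are real. We prove three results.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=2pt,topsep=3pt]
\item A computable Banach presentation has a computable linear isometric embedding into
$C([0,1])$ with located range if and only if its finite Chebyshev radii are computable
(Theorem~\ref{thm:char}).
\item For every computable Banach presentation $X$, the space $X\oplus c_0$ is isomorphic
to a located subspace of $C([0,1])$ (Theorem~\ref{thm:c0}).
\item Some superreflexive computable Banach space with a basis is isomorphic to no located
subspace of $C([0,1])$. This remains true when isomorphism is weakened to mutual crude
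finite representability (Theorem~\ref{thm:main}).
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:radii} introduces located subspaces and radii. Section~\ref{sec:positive}
contains the two representation theorems. Section~\ref{sec:correct} derives the correction
property, and Section~\ref{sec:twisted} proves the finite-dimensional obstruction to it.
Section~\ref{sec:main} assembles the counterexample. Earlier work and limitations are
discussed in Sections~\ref{sec:related} and~\ref{sec:limits}.

\section{Located subspaces and finite radii}\label{sec:radii}

\subsection{Presentations}

A \emph{computable Banach presentation} is a Banach space $X$ with a distinguished sequence
of dense linear span whose rational combinations, the \emph{core vectors}, have uniformly
computable norms. Computability refers to fast Cauchy names~\cite{Weihrauch}. The space
$C([0,1])$ is presented by rational polygons. We write $B_X$ for the closed unit ball.

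A \emph{rational subspace} is the span of a linearly independent tuple of core vectors, and
is specified by that tuple. Independence is semidecidable, and balls in rational subspaces
have computable finite nets. A linear map $T$ is a \emph{$\lambda$-embedding} if
$\norm u\le\norm{Tu}\le\lambda\norm u$. A space is \emph{$\lambda$-Hilbertian} if it
$\lambda$-embeds in a Hilbert space. A space $Y$ is \emph{crudely finitely representable} in
$X$ if, for some $\lambda$, all its finite-dimensional subspaces $\lambda$-embed in $X$.

\begin{definition}[Located subspace]
A closed linear subspace $Y\subseteq C([0,1])$ is \emph{located} if $f\mapsto\dist(f,Y)$ is
computable.
\end{definition}

A located subspace is itself a computable presentation, with computable inclusion. Indeed,
from a polygon $f$ with $\dist(f,Y)<2^{-s}$ one can find a polygon $f'$ with
$\norm{f-f'}<2^{-s}$ and $\dist(f',Y)<2^{-s-1}$. Iterating from all such pairs $(f,s)$
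gives a computable dense sequence in $Y$.

\subsection{Radii}

\begin{definition}[Computable radii]
For $\mathbf x=(x_1,\dots,x_l)\in X^l$ and $\mathbf s\in\R^l$, put
\[
 \rho(\mathbf x,\mathbf s):=\inf_{y\in X}\max_i\,(\norm{y-x_i}+s_i),
 \qquad
 \rad_X\{x_1,\dots,x_l\}:=\rho(\mathbf x,0).
\]
The presentation has \emph{computable radii} if $\rad_X(A)$ is computable uniformly in the
nonempty finite set $A$ of core vectors.
\end{definition}

Both functions are Lipschitz and upper semicomputable. Only lower bounds are at issue, and
computability on core vectors extends to arbitrary named vectors.

We use one standard form of separation. If the open balls with centres $x_i$ and radii
$r_i>0$ have no common point, then their product misses the diagonal of $X^l$. Hence there
are $\phi_i\in X^*$ with
\begin{equation}\label{eq:sep}
 \sum_i\phi_i=0,\qquad \sum_i\norm{\phi_i}=1,\qquad
 \sum_i\phi_i(x_i)\ge\sum_ir_i\norm{\phi_i}.
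\end{equation}

\begin{lemma}[Weighted radii]\label{lem:weights}
If $X$ has computable radii, then $\rho$ is computable.
\end{lemma}

\begin{proof}
We may assume $X\ne0$ and, after adding a constant, that all $s_i\ge0$. Let $r$ be the
supremum of $\rad_X(A)$ over finite sets $A\subseteq\bigcup_i(x_i+s_iB_X)$. It is lower
semicomputable, and $\max_is_i\le r\le\rho(\mathbf x,\mathbf s)$. It suffices to prove that
$r=\rho(\mathbf x,\mathbf s)$.

Suppose $r<c<\rho(\mathbf x,\mathbf s)$, and apply~\eqref{eq:sep} with $r_i=c-s_i$. Then
$\sum_i(\phi_i(x_i)+s_i\norm{\phi_i})\ge c$, so there are $a_i\in x_i+s_iB_X$ with
$\sum_i\phi_i(a_i)>r$. For every $y$ we have
$\max_i\norm{a_i-y}\ge\sum_i\phi_i(a_i-y)=\sum_i\phi_i(a_i)$. Thus
$\rad_X\{a_1,\dots,a_l\}>r$, a contradiction.
\end{proof}

\section{Located linear representation}\label{sec:positive}

Fix a computable presentation $X$. Rescale its core vectors by positive rationals to obtain
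a computable sequence $z_1,z_2,\dots$ in $B_X$. The map $\phi\mapsto(\phi(z_i))_i$
identifies $B_{X^*}$, in its weak-* topology, with a compact convex set
$K\subseteq[-1,1]^\N$. This set is co-c.e.\ closed and has a computable dense sequence, whose
terms we call \emph{special points}. It is therefore computably
compact~\cite[proof of Thm.~3.2, Steps 2--4]{Ballus}.

\subsection{A curve with convex cells}

A \emph{box} is a set $Q=\prod_{i\le l}(a_i,b_i)\times\R\times\R\times\cdots$ with rational
endpoints. It is \emph{admissible} if it meets $K$. In that case convexity makes $K\cap Q$
connected and dense in $K\cap\overline Q$.

\begin{lemma}[Convex-cell parametrization]\label{lem:curve}
One can compute a surjection $\gamma:[0,1]\to K$, partitions $\mathcal P_s$ of $[0,1]$ into
closed rational intervals of length at most $2^{-s}$, and admissible boxes $Q_I$ such that
\[
 \gamma(I)=K\cap\overline{Q_I}\qquad(I\in\mathcal P_s,\ s\in\N).
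\]
\end{lemma}

\begin{proof}
We also assign a special point to each partition point, so that both endpoints of $I$
receive points of $Q_I$. Begin with $[0,1]$, a box containing $K$, and any special point at
both ends.

Let $I\in\mathcal P_s$ have endpoint values $\phi,\psi$. Search for boxes $O_1,\dots,O_t$,
with $t\ge2$ and with their first $s+1$ sides shorter than $2^{-s-1}$, and for special
points $\phi=\phi_0,\phi_1,\dots,\phi_t=\psi$ in $Q_I$, such that
\[
 \phi_{j-1},\phi_j\in O_j,\qquad K\cap\overline{Q_I}\subseteq O_1\cup\dots\cup O_t.
\]
These conditions are semidecidable. To see that they can be met, cover
$K\cap\overline{Q_I}$ by finitely many small boxes meeting it. Their traces on the connected
set $K\cap Q_I$ are nonempty and have a connected intersection graph. Take a walk through
all of them, from one containing $\phi$ to one containing $\psi$.

Divide $I$ into $t$ equal intervals, with boxes $Q_I\cap O_j$ and endpoint values $\phi_j$.
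Each cell $K\cap\overline{Q_I}$ is then the union of its children. Adjacent cells share the
value assigned to their common endpoint, and diameters tend to zero effectively. Let
$\gamma(t)$ be the common point of the cells whose intervals contain $t$. This map is
computable. The compact set $\gamma(I)$ is contained and dense in the cell of $I$, so it
equals that cell.
\end{proof}

\subsection{The isometric criterion}

\begin{theorem}[Located Banach--Mazur theorem]\label{thm:char}
A computable Banach presentation $X$ has a computable linear isometric embedding into
$C([0,1])$ with located range if and only if it has computable radii.
\end{theorem}

\begin{proof}
\emph{Step 1: necessity.}
Identify $X$ with its located image $Y$. For $x_1,\dots,x_l\in Y$, let $c+w$ and $c-w$ be
their pointwise maximum and minimum. Then $\max_i\abs{y-x_i}=\abs{y-c}+w$ pointwise. We
claim that
\begin{equation}\label{eq:radformula}
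 \rad_Y\{x_1,\dots,x_l\}
 =\max\Bigl\{\norm w_\infty,\ \sup_{\abs{g-c}\le w}\dist(g,Y)\Bigr\},
\end{equation}
where $g$ ranges over continuous functions. The inequality $\ge$ is immediate.

Let $r$ exceed the right-hand side. The set of $h\in C([0,1])$ with $\abs{h-c}<r-w$
everywhere is open, convex and nonempty. Suppose it misses $Y$. Then some signed measure
$\mu$ of norm one annihilates $Y$ and is positive on this set, which gives
$\int c\,d\mu\ge\int(r-w)\,d\abs\mu$. Consequently
\[
 \sup_{\abs{g-c}\le w}\dist(g,Y)\ge\sup_{\abs{g-c}\le w}\int g\,d\mu
 =\int c\,d\mu+\int w\,d\abs\mu\ge r,
\]
a contradiction. This proves~\eqref{eq:radformula}. Polygons truncated between $c-w$ and
$c+w$ form a computable dense family of functions $g$, so the radius is lower
semicomputable.

\smallskip
\noindent\emph{Step 2: reduction to support functions.}
Now assume computable radii, and put $(Jy)(t):=\gamma(t)(y)$ with $\gamma$ from
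Lemma~\ref{lem:curve}. This is a computable linear isometry. Given $f\in C([0,1])$ and
$\varepsilon>0$, find $s$ and rationals $f_I$ with $\abs{f-f_I}\le\varepsilon$ on each
$I\in\mathcal P_s$. Define
\[
 h_I(y):=\max_{\phi\in K\cap\overline{Q_I}}\phi(y),\qquad
 \Psi(y):=\max_{I\in\mathcal P_s,\ \sigma=\pm1}\bigl(h_I(\sigma y)-\sigma f_I\bigr).
\]
Then $\Psi(y)$ is within $\varepsilon$ of $\norm{f-Jy}_\infty$, so it suffices to compute
$\inf\Psi$. Put $R:=2\max_I\abs{f_I}$. Since $\Psi(0)=R/2$ and $\Psi(y)\ge\norm y-R/2$,
the infimum may be taken over $RB_X$.

\smallskip
\noindent\emph{Step 3: reduction to radii.}
Let $Q_I$ have sides $(a_i,b_i)$, $i\le l$. For $\mathbf c\in\R^l$ put
$z(\mathbf c):=\sum_ic_iz_i$ and $s_I(\mathbf c):=\sum_i\max(c_ia_i,c_ib_i)$. Apply the
minimax theorem to $\phi(y)+\sum_ic_i(t_i-\phi(z_i))$, with $(\phi,\mathbf t)$ in the compact
convex set $K\times\prod_i[a_i,b_i]$. It gives
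\[
 h_I(y)=\inf_{\mathbf c\in\R^l}\bigl(\norm{y-z(\mathbf c)}+s_I(\mathbf c)\bigr).
\]
Find a special point of $Q_I$ and a rational $\beta_I>0$ such that its first $l$ coordinates
are at least $\beta_I$ from the ends of the sides. Testing with this point bounds the
expression in parentheses below by $\beta_I\sum_i\abs{c_i}-\norm y$. Its value at
$\mathbf c=0$ is $\norm y$. For $y\in RB_X$ we may therefore restrict $\mathbf c$ to the
rational polytope
\[
 P_I:=\Bigl\{\mathbf c:\sum_i\abs{c_i}\le2R/\beta_I\Bigr\}.
\]
For other $y$ this restriction can only increase the infimum. Hence
\[
 \inf\Psi=\min_{(\mathbf c_{I,\sigma})\in\prod_{I,\sigma}P_I}\ \inf_{y\in X}\ \max_{I,\sigma}
 \bigl(\norm{y-\sigma z(\mathbf c_{I,\sigma})}+s_I(\mathbf c_{I,\sigma})-\sigma f_I\bigr).
\]
By Lemma~\ref{lem:weights}, this is the minimum of a computable function on a rational
polytope. It is therefore computable.
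\end{proof}

\begin{corollary}[Computable bases]\label{cor:basis}
If a computable sequence is a monotone Schauder basis of $X$, then $X$ has a computable
linear isometric embedding into $C([0,1])$ with located range. If it is any Schauder basis,
then $X$ is isomorphic to a located subspace.
\end{corollary}

\begin{proof}
Let $P_j$ be the basis projections. If they are contractive, a finite subset of $P_jX$ has
the same radius in $X$ as in $P_jX$, where the radius is computable. Approximation handles
all finite sets. In general, use the equivalent norm $\sup_j\norm{P_jx}$. It makes the basis
monotone and is computable on rational combinations of basis vectors.
\end{proof}

By Gram--Schmidt orthogonalization, the first assertion covers the rational
piecewise-polynomial presentation of $W^{1,2}(0,1)$ used in~\cite{Ballus}.

\subsection{Stabilization by \texorpdfstring{$c_0$}{c0}}

\begin{theorem}[Located representation after adding $c_0$]\label{thm:c0}
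For every computable Banach presentation $X$, the space $X\oplus c_0$ is isomorphic to a
located subspace of $C([0,1])$.
\end{theorem}

\begin{proof}
For each $s$, compute a finite set of special points that approximates $K$ within $2^{-s}$
in the first $s$ coordinates. Examine all tuples $(\phi_1,\dots,\phi_l)$ from this set with
$2\le l\le s$, and write $\bar\phi$ for the mean. Using an approximate test, retain the tuple
if $\max_{i\le s}\abs{\bar\phi(z_i)}\le2^{-s}$, and discard it if this maximum exceeds
$2^{1-s}$. Number the retained tuples in order of $s$. For the $j$th one put
\[
 D_j:=\Bigl\{h\in\ell_\infty^l:\sum_\nu h(\nu)=0\Bigr\},\qquad
 \Theta_jx:=\bigl((\phi_\nu-\bar\phi)(x)\bigr)_{\nu\le l}\in D_j.
\]
We have $\norm{\Theta_j}\le2$. The means tend effectively to zero in the weak-* topology, so
$\limsup_j\norm{\Theta_jx}\le\norm x$, with a computable modulus for core vectors $x$. Thus
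\[
 \norm{(x,h)}:=\max\bigl\{\norm x,\ \sup_j\norm{\Theta_jx+h_j}\bigr\}
\]
is a computable equivalent norm on $Y:=X\oplus(\bigoplus_jD_j)_{c_0}$. Subtracting the last
coordinate makes $D_j$ uniformly isomorphic to $\ell_\infty^{l-1}$, so $Y$ is isomorphic to
$X\oplus c_0$.

Let $A\subseteq Y$ be finite. Let $A_X=\{x_1,\dots,x_t\}$ be its image in $X$, and let $A_j$
be its image under $(x,h)\mapsto\Theta_jx+h_j$. The number $r:=\sup_j\rad_{D_j}(A_j)$ is
lower semicomputable, and $r\le\rad_Y(A)$. By Theorem~\ref{thm:char} it remains to prove the
reverse inequality.

First we show $\rad_X(A_X)\le r$. Let $0<c<\rad_X(A_X)$, and apply~\eqref{eq:sep} with all
$r_i=c$. For large $N$, split each $N\phi_i$ into $\lceil N\norm{\phi_i}\rceil$ equal parts.
This gives $\psi_1,\dots,\psi_l\in K$ and indices $i(\nu)$ with
\[
 l\le N+t,\qquad\sum_\nu\psi_\nu=0,\qquad\sum_\nu\psi_\nu(x_{i(\nu)})\ge Nc.
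\]
A subsequence of the retained tuples converges to $(\psi_\nu)$. Along it, take the $\nu$th
coordinate of a point of $A_j$ arising from $x_{i(\nu)}$, and average over $\nu$. Every
candidate centre has coordinate sum zero, so this average is at most $\rad_{D_j}(A_j)$.
In the limit, $r\ge Nc/(N+t)$. Letting $N\to\infty$ gives $r\ge c$.

Now choose $x$ with $\max_i\norm{x-x_i}<r+\varepsilon$. For all large $j$, the set $A_j$ lies
within $r+\varepsilon$ of $\Theta_jx$, and we put $h_j=0$. For the remaining $j$, choose
$h_j$ so that $\Theta_jx+h_j$ is a Chebyshev centre of $A_j$. Then $A$ lies within
$r+\varepsilon$ of $(x,h)$.
\end{proof}

\section{Computable orthogonal correction}\label{sec:correct}

\begin{definition}[Corrector]\label{def:corrector}
Let $F\subseteq F'$ be finite-dimensional subspaces of $Y$, and let $R\ge1$. We call $F'$ an
\emph{$R$-corrector} for $F$ if there is an odd continuous map $v:B_Y\to2B_{F'}$ with
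\[
 \norm{f+u-v(u)}\ge\norm f-1/R\qquad(u\in B_Y,\ f\in RB_F).
\]
\end{definition}

The map $v$ need not be linear or computable. Oddness and continuity will allow us to impose
linear conditions on $u-v(u)$ by the Borsuk--Ulam theorem.

\begin{lemma}[Effective correctors]\label{lem:corrector}
Let $Y\ne0$ have computable radii. From a rational subspace $F$, an integer $R\ge1$, and the
algorithms for the norm and radii, one can compute a rational $R$-corrector for $F$.
\end{lemma}

\begin{proof}
Put $\eta:=1/(4R)$.

\smallskip
\noindent\emph{Step 1: replacing one vector.}
From a rational subspace $G$ we compute a rational $G^+\supseteq G$ such that each
$u\in B_Y$ admits $v'\in G^+$ with
\begin{equation}\label{eq:reflect}
 \max_{g\in(R+2)B_G}\bigl(\norm{g-v'}-\norm{g-u}\bigr)<\eta.
\end{equation}
Take an $\eta/8$-net $g_1,\dots,g_l$ in $(R+2)B_G$. For each $\mathbf t\in[0,R+4]^l$ with
entries in $(\eta/8)\mathbb Z$, use Lemma~\ref{lem:weights} to verify one of
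\[
 \rho(\mathbf g,-\mathbf t)>0,\qquad\rho(\mathbf g,-\mathbf t)<\eta/8.
\]
Search for a rational extension $G^+$ that contains, for every $\mathbf t$ of the second
kind, a vector $y_{\mathbf t}$ with $\norm{y_{\mathbf t}-g_i}<t_i+\eta/8$ for all $i$.
Given $u$, round each $\norm{u-g_i}$ up to a grid value $t_i$. Then
$\rho(\mathbf g,-\mathbf t)\le0$, so $\mathbf t$ is of the second kind, and
$v'=y_{\mathbf t}$ satisfies~\eqref{eq:reflect}.

\smallskip
\noindent\emph{Step 2: a stable level.}
Norming functionals for an $\eta$-net of $RB_F$ give a linear contraction
$\Phi:Y\to\ell_\infty^N$ with
\[
 N=(1+2R/\eta)^{\dim F},\qquad\norm{\Phi f}\ge\norm f-2\eta\quad(f\in RB_F).
\]
The algorithm uses only $N$. Compute an integer $L$ exceeding the size of every
$\eta$-separated subset of $[-2,2]^N$. Put $G_0:=F$ and $G_{j+1}:=G_j^+$, and output
$F':=G_L$. For some $j<L$, every point of $\Phi(2B_{G_{j+1}})$ lies within $\eta$ of
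$\Phi(2B_{G_j})$, since otherwise there would be $L$ separated points.

\smallskip
\noindent\emph{Step 3: selection.}
Fix such a $j$. For $u\in B_Y$, let $\mathcal A(u)$ consist of the pairs
$(v',v)\in G_{j+1}\times2B_{G_j}$ that satisfy~\eqref{eq:reflect} with $G=G_j$ and
$\norm{\Phi(v'-v)}\le\eta$. Taking $g=0$ in~\eqref{eq:reflect} gives $\norm{v'}\le2$, so
$\mathcal A(u)$ is nonempty. It is convex, and $\mathcal A(-u)=-\mathcal A(u)$. A pair that
works for $u$ works throughout a neighbourhood of $u$. A partition of unity therefore gives
a continuous selection, and the odd part of this selection is again a selection. For
$f\in RB_F$, use~\eqref{eq:reflect} with $g=v-f$ to obtain
\[
 \norm{f+u-v}\ge\norm{f+v'-v}-\eta\ge\norm{\Phi f}-2\eta\ge\norm f-4\eta.\qedhere
\]
\end{proof}

\section{A finite-dimensional obstruction}\label{sec:twisted}

\subsection{Classical geometric input}

Let $L_r^N$ be $\R^N$ with the normalized norm and pairing
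\[
 \norm a_r=\Bigl(\frac1N\sum_i\abs{a_i}^r\Bigr)^{1/r},\qquad
 \ip ab=\frac1N\sum_ia_ib_i.
\]
Unnormalized norms are written $\norm\cdot_{\ell_r}$, and $r'$ is the exponent conjugate to
$r$. We use the following standard facts~\cite{AlbiacKalton,Lewis,MilmanSchechtman}.
\begin{enumerate}[label=(F\arabic*),itemsep=2pt]
\item Every $D$-dimensional normed space is $\sqrt D$-Hilbertian (John). Every
$D$-dimensional subspace of $L_r$, $1<r<\infty$, is $D^{\abs{1/2-1/r}}$-Hilbertian (Lewis).
\item An $\ell_2$-sum of $L_r$ spaces has cotype $2$ if $1\le r\le2$, and Gaussian type $2$
if $2\le r\le3$, with absolute constants. Type passes to quotients.
\item (Milman's form of Dvoretzky's theorem.) Let $g$ be a standard Gaussian vector in
$\R^N$. Let $\nu\le b\norm\cdot_{\ell_2}$ be a seminorm, and put
$\sigma=(\Ex\nu(g)^2)^{1/2}$. If $1\le d\le c_1(\sigma/b)^2$, where $c_1>0$ is absolute, then
with probability greater than $1/2$ a uniformly random $d$-dimensional subspace satisfies
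$\frac12\sigma\norm a_2\le\nu(a)\le2\sigma\norm a_2$ for all its elements $a$.
\end{enumerate}

\subsection{Twisted blocks}

For an integer $n\ge8$ and $1\le k\le n$, set
\[
 m:=2^{n^5},\qquad m_k:=2^{-nk}m,\qquad
 \frac1p:=\frac12+\frac1n,\qquad\frac1{q_k}:=\frac12-\frac k{n^4-k},\qquad
 \theta:=\frac1{\sqrt{\log n}}.
\]
All of $p,p',q_k$ lie in $[8/5,3]$, and their reciprocals are within $1/n$ of $1/2$. The
choice of $q_k$ gives
\begin{equation}\label{eq:Dk}
 m_k^{1/2-1/q_k}=2^{nk},\qquad\text{so}\qquad
 \norm a_2\le\norm a_{q_k}\le2^{nk}\norm a_2\quad(a\in\R^{m_k}).
\end{equation}
Thus later blocks are much smaller and much less Euclidean than earlier ones. This will let
us recognize a block under an unknown embedding.

On $H:=\bigoplus_{k\le n}\R^{m_k}$ use the sum of the block pairings and the norms
\[
 \norm x_E^2=\sum_k\norm{x_k}_p^2,\quad \abs x^2=\sum_k\norm{x_k}_2^2,\quad
 \norm x_M^2=\sum_k\norm{x_k}_{q_k}^2,\quad \norm x_{E^*}^2=\sum_k\norm{x_k}_{p'}^2.
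\]
We write $E,M,E^*$ for the corresponding spaces. Note that
$\norm x_E\le\abs x\le\norm x_M$. Following Kalton and Peck~\cite{KaltonPeck}, define
homogeneous maps
\[
 (\Omega y)_k:=y_k\log\frac{\norm y_M}{\norm{y_k}_{q_k}},\qquad
 (\Omega_*z)_k:=z_k\log\frac{\norm z_{E^*}}{\norm{z_k}_{p'}},
\]
with zero blocks sent to zero. Both vanish on vectors supported in one block. Let $W$ be
$H\times H$ with the norm
\[
 \norm{(x,y)}:=\norm y_M+\sup_{\norm z_{E^*}\le1}\abs{\ip xz-\theta\ip y{\Omega_*z}}.
\]
This norm is computable uniformly in $n$. For $0\le k\le n$ put
\[
 W_k:=\{(x,y)\in W:y_j=0\text{ for }j>k\}.
\]
In particular $W_0=E$ isometrically, and $W_n=W$.

\begin{lemma}[Block estimates]\label{lem:block}
For $(x,y)\in W$,
\begin{gather}
 \max\{\norm{x-\theta\Omega y}_E,\norm y_M\}\le\norm{(x,y)}
 \le\norm{x-\theta\Omega y}_E+2\norm y_M,\label{eq:twist}\\
 n^{-1}(\norm x_E+\norm y_M)\le\norm{(x,y)}\le n(\norm x_E+\norm y_M).\label{eq:split}
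\end{gather}
Subspaces of $E\oplus_2M$ of dimension at most $n$ are $2$-Hilbertian. Subspaces of $W$ of
dimension at most $\sqrt{\log n}$ are $8$-Hilbertian.
\end{lemma}

\begin{proof}
Let $y\in M$ and $z\in E^*$ be unit vectors with block norms $a_k$ and $b_k$. Since
$2ab\abs{\log(a/b)}\le\abs{a^2-b^2}$,
\begin{equation}\label{eq:comm}
 \abs{\ip{\Omega y}z-\ip y{\Omega_*z}}\le\sum_ka_kb_k\abs{\log(a_k/b_k)}\le1.
\end{equation}
Homogeneity and $\theta\le1$ give~\eqref{eq:twist}. Also
$\norm{\Omega y}_M\le\sqrt n\norm y_M$, which gives~\eqref{eq:split}. For a subspace of
$E\oplus_2M$, apply (F1) to its projection on each block and use $n^{1/n}\le2$.

Let $G\subseteq W$ have dimension $D\le1/\theta$. Choose an Auerbach basis of its projection
in $M$, and let $\Lambda$ be the linear map that agrees with $\Omega$ on this basis.
By~\eqref{eq:comm}, $\abs{\ip{\Lambda y}z-\ip y{\Omega_*z}}\le D\norm y_M\norm z_{E^*}$.
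Hence~\eqref{eq:twist} holds on $G$ with $\Lambda$ in place of $\Omega$. The linear map
$(x,y)\mapsto(x-\theta\Lambda y,y)$ thus embeds $G$ in $E\oplus_2M$ with distortion at
most $4$.
\end{proof}

Choose a computable increasing sequence $n_e\ge8$, and let $W^e$ be the block with parameter
$n_e$. We require
\[
 \sqrt{\log n_e}\ge5^{t_e},\qquad t_e:=\sum_{e'<e}\dim W^{e'}.
\]
Put
\[
 \widehat X:=\Bigl(\bigoplus_eW^e\Bigr)_{\ell_2},\qquad
 Z^e:=\Bigl(\bigoplus_{e'\ne e}W^{e'}\Bigr)_{\ell_2},\qquad \kappa_e:=8+\sqrt{t_e}.
\]
Apply John's theorem to the earlier summands and Lemma~\ref{lem:block} to the later ones.
This shows that
\begin{equation}\label{eq:Z}
 \text{subspaces of $Z^e$ of dimension at most $5^{\dim W^e}$ are $\kappa_e$-Hilbertian.}
\end{equation}
Moreover, $\kappa_e=o(\sqrt{\log n_e})$ as $e\to\infty$.

\subsection{No long chain of correctors}

\begin{proposition}[Chain obstruction]\label{prop:chain}
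Fix $\lambda\ge1$. For all sufficiently large $e$, with $n=n_e$, no Banach space $Y$ has
finite-dimensional subspaces
\[
 F_0\subseteq F_0'\subseteq F_1\subseteq F_1'\subseteq\dots\subseteq F_n\subseteq F_n'
\]
such that, for every $0\le k\le n$,
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $W^e_k$ $\lambda$-embeds in $F_k$;
\item $F_k'$ is an $n^2$-corrector for $F_k$;
\item $F_k'$ $\lambda$-embeds in $W^e_k\oplus_2Z^e$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose such a chain exists, and drop the index $e$. Implied constants, and the positive
constant $c$, depend only on $\lambda$ and may change between occurrences. Asymptotics refer
to $e\to\infty$ and are uniform in $k$. By (c), fix a $\lambda$-embedding
\[
 T:F_n'\to W\oplus_2Z,\qquad Tu=(x(u),y(u),\zeta(u)),
\]
and put $d:=2^{-n^3}m$.

\smallskip
\noindent\emph{Step 1: $TF_0$ almost contains most of $E$.}
We find subspaces $V_k\subseteq\R^{m_k}$ such that $V:=\bigoplus_kV_k$ has codimension less
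than $d$ in $H$ and
\begin{equation}\label{eq:V}
 \dist\bigl((\xi,0,0),TF_0\bigr)\le n^{-2}\abs\xi\qquad(\xi\in V).
\end{equation}
By (a) there is a $\lambda^2$-embedding $S:E\to TF_0$. Put $G:=SE$. For
$g=(x,y,\zeta)\in G$, write $\pi g:=x$ and $hg:=(0,y,\zeta)$. Then $\norm h\le n$.
By~\eqref{eq:Dk}, \eqref{eq:split} and~\eqref{eq:Z}, the space $hG$ has a Hilbert norm with
$\norm\cdot\le\abs\cdot_*\le2^{O(n^2)}\norm\cdot$. Split $G=G_+\oplus G_-$ so that the
quadratic form
\[
 \abs{hg}_*^2-n^{-4}\abs{\pi g}^2
\]
is nonnegative on $G_+$ and negative definite on $G_-$. The map $\pi$ is injective on
$G_-$, and $\dim G=\dim H$. Hence $\pi G_-$ has codimension $\dim G_+$ in $H$. Its elements
satisfy the inequality in~\eqref{eq:V}.

On $G_+$ we have $\norm g\le\abs{\pi g}+\abs{hg}_*\le(n^2+1)\abs{hg}_*$. Let $\Pi$ be the
orthogonal projection of $hG$ onto $hG_+$, and put
\[
 \alpha:=hS:E\to(hG,\abs\cdot_*),\qquad
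 \beta:=S^{-1}(h|_{G_+})^{-1}\Pi:(hG,\abs\cdot_*)\to E.
\]
Then $\beta\alpha$ is a projection of rank $\dim G_+$, and
$\norm\alpha\norm\beta\le2^{O(n^2)}$. Let $\epsilon^{(k)}$ be a uniformly random sign
vector in block $k$. It has norm one in $E^*$. Orthogonality of the signs gives
\[
 \Ex\abs{\alpha\epsilon^{(k)}}_*^2\le\norm\alpha^2m_k^{1-2/p}=\norm\alpha^2m_k^{-2/n}.
\]
Taking the trace, we obtain
\[
 \dim G_+=\sum_km_k\,\Ex\ip{\beta\alpha\epsilon^{(k)}}{\epsilon^{(k)}}
 \le2^{O(n^2)}m^{1-1/n}=2^{O(n^2)-n^4}m<d/n.
\]
The subspaces $V_k:=\pi G_-\cap\R^{m_k}$ therefore have the required properties.

\smallskip
\noindent\emph{Step 2: $TF_k$ has a substantial component in block $k$.}
In Steps 2--4 fix $1\le k\le n$, and write $N=m_k$ and $q=q_k$. By (a)
and~\eqref{eq:twist}, there is a $2\lambda$-embedding $\iota:L_q^N\to F_k$. Define
\[
 B:F_n'\to L_q^N,\quad Bu:=y(u)_k,\qquad A=(a_{ij}):=B\iota.
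\]
Then $\norm B\le\lambda$ and $\norm A\le2\lambda^2$. We claim that
\begin{equation}\label{eq:mass}
 \frac1N\sum_{i,j}\abs{a_{ij}}^q\ge c.
\end{equation}
Let $e_1,\dots,e_N$ be the normalized coordinate basis of $L_q^N$. By~\eqref{eq:Dk}, every
signed sum of these vectors has norm $2^{-nk}\sqrt N$. So if an operator $\Gamma$ maps
$L_q^N$ into a space with cotype $2$ constant $C_2$, then
\[
 \frac1N\sum_j\norm{\Gamma e_j}\le C_2\,2^{-nk}\norm\Gamma.
\]
Apply this to three kinds of component of $T\iota$. For the $x$-component, $C_2=O(1)$ and
$\norm\Gamma=O(n)$. For the $\zeta$-component, $C_2\le\kappa\le n$ by~\eqref{eq:Z}. For the
$y_l$-component with $l<k$, we have $C_2\le2^{n(k-1)}$. Each of these averages is
$O(n2^{-n})$.

For $l>k$, regard the $y_l$-component as a matrix $\Gamma:\ell_q^N\to\ell_{q_l}^{m_l}$. Each
row has $\ell_{q'}$-norm at most $\norm\Gamma$, and $q'\le q_l$. Hence
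$\sum_j\norm{\Gamma e_j}^{q_l}\le m_l\norm\Gamma^{q_l}$. Since $m_l\le2^{-n}N$, the average
of $\norm{\Gamma e_j}$ is $O(2^{-n/3})$.

Estimate the $y_k$-component of $T\iota e_j$ by~\eqref{eq:twist}, and the rest
by~\eqref{eq:split}. This gives
\[
 1\le\frac1N\sum_j\norm{T\iota e_j}\le\frac2N\sum_j\norm{Ae_j}_q+o(1).
\]
As $\norm{Ae_j}_q^q=\sum_i\abs{a_{ij}}^q$, the claim follows from Jensen's inequality.

\smallskip
\noindent\emph{Step 3: $F_{k-1}'$ cannot cancel that component.}
We find a $d$-dimensional subspace $U\subseteq F_k$ with
\begin{equation}\label{eq:new}
 \norm{B(u-v)}_p\ge c\qquad(u\in U,\ \norm u=1,\ v\in2B_{F_{k-1}'}).
\end{equation}
Let $\widetilde A$ have entries $\operatorname{sgn}(a_{ij})\abs{a_{ij}}^{q-1}$ and columns
$\tilde a_j$. Let $g$ be a standard Gaussian vector in $\R^N$. By~\eqref{eq:mass},
$\Ex\ip{Ag}{\widetilde Ag}\ge c$. The rows of $A$ are bounded in $\ell_{q'}$, and hence in
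$\ell_2$. Since $2\le q\le3$, the rows of $\widetilde A$ are also bounded in $\ell_2$. The
columns of $A$ are bounded in $\ell_q$. These facts give
\begin{equation}\label{eq:test}
 \Ex\norm{\widetilde Ag}_{p'}^2=O(1),\qquad
 \sum_j\norm{\tilde a_j}_{q'}^2=O(N^{1-2/q'})=O(2^{-2nk}).
\end{equation}

Consider the seminorm
\[
 \tau(z):=\max_{v\in B_{F_{k-1}'}}\abs{\ip{Bv}z}\le\lambda\norm z_{q'}.
\]
Choose a norming vector $v$ for each point of a $1/2$-net of the unit sphere of
$\R^N/\ker\tau$. This yields a subspace $F''\subseteq F_{k-1}'$ of dimension at most $5^N$
on whose ball the same maximum is at least $\tau(z)/2$. By (c), \eqref{eq:Dk},
\eqref{eq:split} and~\eqref{eq:Z}, the space $F''$ embeds in $E\oplus_2\ell_2$ with
distortion $n^{O(1)}2^{n(k-1)}$. By (F2), the type $2$ constant of $(F'')^*$ satisfies a
bound of the same form. Therefore
\begin{equation}\label{eq:tau}
 \Ex\,\tau(\widetilde Ag)^2\le n^{O(1)}2^{2n(k-1)}\sum_j\tau(\tilde a_j)^2
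 \le n^{O(1)}2^{-2n}\le n^{-2}.
\end{equation}

Now define a seminorm on $\R^N$ by
\[
 \nu(a):=\inf_{v\in F_{k-1}'}\bigl(\norm{Aa-Bv}_p+\norm v/n\bigr).
\]
For all $a,z$ we have $\ip{Aa}z\le\nu(a)\max\{\norm z_{p'},n\tau(z)\}$. Take $a=g$ and
$z=\widetilde Ag$. Cauchy--Schwarz, \eqref{eq:test} and~\eqref{eq:tau} give
$\Ex\nu(g)^2\ge c$. Also $1\le\Ex\norm g_q^2=O(1)$. Both $\nu$ and $\norm\cdot_q$ are
bounded by $O(N^{-1/q})\norm\cdot_{\ell_2}$, and
\[
 d/N^{2/q}=2^{3nk-n^3}=o(1).
\]
By (F3), applied to both seminorms, there is a $d$-dimensional subspace on which
$\nu(a)\ge c\norm{\iota a}$. Let $U$ be its image under $\iota$. For a unit vector
$u=\iota a\in U$ and $v\in2B_{F'_{k-1}}$, we get $\norm{B(u-v)}_p\ge\nu(a)-2/n$. This
proves~\eqref{eq:new}.

\smallskip
\noindent\emph{Step 4: corrected vectors with values in $V$.}
Let $v$ be the map witnessing (b) for $F_{k-1}\subseteq F_{k-1}'$. The map
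\[
 u\longmapsto y(u-v(u))+V
\]
from the unit sphere of $U$ to $H/V$ is odd and continuous, and $\dim H/V<\dim U$. By the
Borsuk--Ulam theorem it has a zero $u$. The vector $w_k:=u-v(u)\in F_k$ satisfies
\begin{gather}
 \norm{w_k}\le3,\qquad y(w_k)\in V,\qquad\norm{y(w_k)_k}_p\ge c,\label{eq:w}\\
 \norm{f\pm w_k}\ge\norm f-n^{-2}\qquad(f\in n^2B_{F_{k-1}}).\label{eq:orth}
\end{gather}

\smallskip
\noindent\emph{Step 5: the random sum is large.}
Write $Tw_k=(x^k,y^k,\zeta^k)$. For independent random signs $\epsilon_k$, put
$w:=\sum_k\epsilon_kw_k$ and $Tw=(x,y,\zeta)$. By~\eqref{eq:w}, choose a unit vector
$z^k\in E^*$, supported in block $k$, with $\ip{y^k}{z^k}\ge c$. Since $\Omega_*z^k=0$, the
definition of the norm gives $\abs{\ip{x^k}{z^k}}\le3\lambda$. The vector
$z:=n^{-1/2}\sum_k\epsilon_kz^k$ has norm one in $E^*$, and
$\Omega_*z=\frac12(\log n)z$. Hence
\[
 \lambda\,\Ex\norm w\ge\Ex\bigl(\theta\ip y{\Omega_*z}-\ip xz\bigr)
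 \ge\sqrt n\Bigl(\frac c2\sqrt{\log n}-3\lambda\Bigr),
\]
and so
\begin{equation}\label{eq:large}
 \Ex\norm w\ge c\sqrt{n\log n}.
\end{equation}

\smallskip
\noindent\emph{Step 6: the random sum is small.}
For each choice of signs put
\[
 \xi:=\theta\Bigl(\sum_k\epsilon_k\Omega y^k-\Omega y\Bigr).
\]
The map $\Omega$ multiplies each block by a scalar, so it preserves $V$. Thus $\xi\in V$.
Also $\abs\xi\le\norm\xi_M=O(n^{3/2})$. By~\eqref{eq:V}, there is $f\in F_0$, depending on
the signs, with $\norm{Tf-(\xi,0,0)}\le1$. In particular $\norm f=O(n^{3/2})$.
Applying~\eqref{eq:twist} to $(x-\xi,y)$ gives
\[
 \norm{w-f}\le1+\Bigl\lVert\sum_k\epsilon_k(x^k-\theta\Omega y^k)\Bigr\rVert_E
 +2\Bigl\lVert\sum_k\epsilon_ky^k\Bigr\rVert_M
 +\Bigl\lVert\sum_k\epsilon_k\zeta^k\Bigr\rVert.
\]
Each term of these three sums has norm at most $3\lambda$, again by~\eqref{eq:twist}.
Lemma~\ref{lem:block} and~\eqref{eq:Z} now yield
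\[
 \Ex\norm{w-f}=O(\kappa\sqrt n)=o(\sqrt{n\log n}).
\]
For each $k$, the vector $f-\sum_{j<k}\epsilon_jw_j$ lies in $n^2B_{F_{k-1}}$. We may
therefore apply~\eqref{eq:orth} $n$ times to obtain $\norm{f-w}\ge\norm f-1/n$. It follows
that $\norm w\le2\norm{w-f}+1$. Thus $\Ex\norm w=o(\sqrt{n\log n})$,
contradicting~\eqref{eq:large}.
\end{proof}

\section{A computable space with no located copy}\label{sec:main}

\begin{theorem}[Failure of located universality]\label{thm:main}
There is a real computable Banach presentation $X_*$, superreflexive and with a Schauder
basis, that has the following property. If $Y$ is a located subspace of $C([0,1])$, then
$X_*$ and $Y$ are not each crudely finitely representable in the other. In particular,
$X_*$ is not isomorphic to any located subspace of $C([0,1])$.
\end{theorem}

\begin{proof}
\emph{Step 1: construction.}
List the pairs $(i,\lambda)$, where $\lambda\ge2$ is an integer and $i$ indexes purported
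algorithms for the norm and radii of a presentation $Y_i$. Assign one pair to each $e$, so
that every pair is assigned infinitely often.

Process $e$, with pair $(i,\lambda)$, runs through rounds $k=0,\dots,n_e$. Round $k$ has
four parts, performed in order.
\begin{enumerate}[label=(\arabic*),itemsep=1pt]
\item Enumerate the coordinate vectors of $W_k^e$.
\item Search for a rational subspace $F_k\subseteq Y_i$, extending $F_{k-1}'$ if $k>0$,
and a linear map $W_k^e\to F_k$ of distortion less than $\lambda$.
\item Run Lemma~\ref{lem:corrector} to obtain an $n_e^2$-corrector $F_k'$ for $F_k$.
\item Search for a linear map $F_k'\to W_k^e\oplus_2Z^e$ of distortion less than $\lambda$.
\end{enumerate}
The searches range over maps with rational matrices, for which the strict distortion bounds
are semidecidable. The space $Z^e$ consists of the \emph{full} other blocks, so the
processes do not interact.

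Run all processes in parallel, and let $X_*\subseteq\widehat X$ be the closed span of the
enumerated vectors. This is a computable presentation, whether or not a given index is
valid. If $k(e)$ is the last round begun by process $e$, then
\[
 X_*=\Bigl(\bigoplus_eW^e_{k(e)}\Bigr)_{\ell_2}.
\]

\smallskip
\noindent\emph{Step 2: exclusion of located spaces.}
Suppose $Y$ is located, and that $X_*$ and $Y$ are crudely finitely representable in each
other. Choose an integer $\lambda$ larger than both constants. By Theorem~\ref{thm:char},
$Y=Y_i$ for a valid index $i$. Let $e$ be assigned $(i,\lambda)$, and put $k=k(e)$. Then
\[
 W_k^e\subseteq X_*\subseteq W_k^e\oplus_2Z^e.
\]
The first inclusion and a small perturbation show that search (2) of round $k$ succeeds.
Part (3) terminates because the index is valid. The second inclusion shows in the same way
that search (4) succeeds. Round $k$ is therefore completed, which forces $k=n_e$. The
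process has then produced a chain of the kind in Proposition~\ref{prop:chain}. Since $e$ can
be arbitrarily large, this is a contradiction.

\smallskip
\noindent\emph{Step 3: classical structure.}
The subspace $(\bigoplus_eW_0^e)_{\ell_2}$ of $\widehat X$ is an $\ell_2$-sum of $L_r$
spaces with $8/5\le r\le3$, so it is uniformly convex. By~\eqref{eq:twist}, the quotient is
isomorphic to another such sum. A space with a superreflexive subspace and superreflexive
quotient is superreflexive~\cite{ELP}. Hence $\widehat X$ and its subspace $X_*$ are
superreflexive.

Changing the sign of a pair $(x_k,y_k)$ is an isometry of $W^e$. These pairs therefore give
an unconditional finite-dimensional decomposition of $X_*$. Within one pair,
\eqref{eq:twist} shows that the coordinate vectors have basis constant at most $3$. Listed
pair by pair, the coordinate vectors of $X_*$ form a Schauder basis.
\end{proof}

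\begin{corollary}[No computable basis in any isomorphic copy]\label{cor:nobasis}
The computable space $X_*$ has a Schauder basis, but no computable presentation of a space
isomorphic to $X_*$ has a computable Schauder basis.
\end{corollary}

\begin{proof}
Combine Corollary~\ref{cor:basis} with Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}[Failure of inheritance]
A located subspace of $C([0,1])$ can have a computably presentable complemented subspace
that is isomorphic to no located subspace.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:c0} to $X_*$.
\end{proof}

\section{Relation to established frameworks}\label{sec:related}

\subsection{Effective universality and presentations}

Bagaviev et al.\ prove computable and primitive recursive metric universality of
$C([0,1])$~\cite{Bagaviev}. The linear theorem, and the effective presentation of the dual
ball used here, are from~\cite{Ballus}. Theorem~\ref{thm:char} identifies the additional
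information needed for a located range. Theorem~\ref{thm:main} shows that the linear analogue
in $C([0,1])$ of Normann's located Urysohn embedding fails even isomorphically.

Normann also shows that exact intersection of three closed balls is not uniformly
hyperarithmetical~\cite{Normann}. That result concerns attainment of a radius, whereas we
need only its value. Locatedness is a basic notion of constructive
analysis~\cite{BishopBridges}. Ishihara and V\^\i\c t\u a give criteria for locating a given
convex set~\cite{IshiharaVita}; in our problem the copy may be chosen.

Bosserhoff constructs a computable Banach space that has a basis but no computable
basis~\cite{Bosserhoff}. His theorem is stated for a fixed presentation.
Corollary~\ref{cor:nobasis} covers all presentations of all equivalent norms, in a
superreflexive space. Xie and Zhao have recently obtained a different
presentation-independent obstruction, in the isometric category: a reflexive computable
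space whose dual has no computable presentation~\cite{XieZhao}.

\subsection{Geometric methods}

Lemma~\ref{lem:curve} is the Hahn--Mazurkiewicz construction with prescribed convex cells.
The first step of Lemma~\ref{lem:corrector} is an effective one-vector counterpart of a
compactness lemma of Lindenstrauss~\cite{Lindenstrauss}. Its use of finitely many norming
functionals follows Mazur's construction of basic sequences~\cite{AlbiacKalton}.

The map $\Omega$, its duality estimate, and the logarithmic growth of disjoint sums come from
Kalton and Peck~\cite{KaltonPeck}. Distinguishing the summands of an $\ell_2$-sum by
exponents and dimensions goes back to Figiel~\cite{Figiel}. Making later summands locally
Hilbertian is a device of Johnson~\cite{Johnson}. The work specific to this paper is to
derive correctors from locatedness and to show that a long chain of them is incompatible
with these blocks.

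\section{Limitations}\label{sec:limits}

\begin{enumerate}[label=(\arabic*),itemsep=2pt]
\item The results concern real scalars and the standard presentation of $C([0,1])$.
\item Theorem~\ref{thm:char} constructs its own embedding. It does not assert that the
particular embedding of~\cite{Ballus} has located range whenever radii are computable.
\item No bound on running time or certificate size is claimed.
\item The space $X_*$ is built by diagonalization. We do not know a familiar computable
space with no located isomorphic copy.
\end{enumerate}

\section{Conclusion}

Polygonal codes can always be made to approximate a computable Banach space. Their distance
from a computable isometric copy can be made computable exactly when the space computes its
own finite Chebyshev radii. Adding $c_0$ and renorming always supplies this information.
Without enlarging the space it may be unobtainable, under every equivalent norm and every
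presentation.

\end{document}
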